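# A short proof of the adaptive risk bound for quadratic functional estimation of a weighted density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petsa and Sapatinas bounded the risk of a penalized estimator of $\int f^2$ computed from a weighted sample. Their theorem concerns uniformly bounded densities in Haar Besov bodies, a known weight function bounded away from zero and infinity, a large enough penalty constant and a large enough sample. We give a short, self-contained proof of this theorem, for the same estimator and the whole range of smoothness. No exponential inequality for $U$-statistics is used. Only an upper deviation bound is needed, and it follows from a truncated Chernoff bound once the sample size is made Poisson. The proof gives an explicit admissible penalty constant and does not require the weight function to be continuous.

**Keywords:** adaptive estimation; Besov bodies; model selection; Poissonization; quadratic functionals; weighted distributions

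## 1. Introduction

Let $f$ be a probability density function (p.d.f.) on $\mathbb R$. Under selection bias, the observations are independent random variables $Y_1,\dots,Y_n$ whose common p.d.f. is not $f$ but

$$g_w(y)=\frac{w(y)f(y)}{\mu_w},\qquad \mu_w=\int wf. \tag{1}$$

The positive weight function $w$ is known and $\mu_w$ is not. The usual estimator of $\mu_w$ is the harmonic mean $\hat\mu_w=n/\sum_{i=1}^n w(Y_i)^{-1}$ (see [1,2]). The quantity of interest here is $\theta=\int f^2$.

For direct data, Bickel and Ritov [3] showed that the smoothness needed for $\sqrt n$-consistent estimation of $\theta$ has its threshold at $1/4$. In the Gaussian white noise model, Efromovich and Low [4] found that adaptation below this threshold costs a logarithmic factor. Laurent and Massart [5] obtained adaptive estimators in Gaussian models by maximizing a penalized criterion. Laurent [6] carried this method over to densities, and Giné and Nickl [7] gave a kernel estimator based on Lepski's method. Petsa and Sapatinas [8] extended Laurent's construction to model (1), and their main result, Theorem 2.1 of [8], is the subject of this paper.

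The proofs in [6–8] all rest on the exponential inequality for degenerate $U$-statistics of Giné, Latała and Zinn [9], in the form given by Houdré and Reynaud-Bouret [10]. Applying it requires bounds on four norms of the kernel. The proof in [8] also needs a lower deviation bound holding simultaneously for all models, a risk bound for a pseudo-estimator in which $\mu_w$ is known, and a fourth-moment bound for a supremum in order to replace $\mu_w$ by $\hat\mu_w$.

Two observations allow us to dispense with all of these steps.

First, a model can make the estimator exceed $\theta$ only if its own estimate exceeds $\theta$, and in that case its random penalty is at least the deterministic penalty computed from $\theta$. Moreover, estimating $\mu_w$ multiplies all the estimates by one bounded factor. An upper deviation bound for each model is therefore enough.

Second, that bound has only to hold with a polynomially small probability of failure. We can thus afford the factor $e\sqrt n$ that it costs to make the sample size Poisson. The cells of the histogram then become independent, and the inequality $e^z\le 1+z+z^2$ for $z\le1$ yields the required tail.

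The individual devices are classical. The comparison with a Poisson sample is standard for balls in bins [11, Chapter 5], and the truncation is that of Fuk and Nagaev [12]. From [5,6,8] we keep the separate treatment of the positive and negative parts of the error, and the absorption of a linear term by the bias. The closest cell-by-cell arguments that we know concern unweighted discrete samples. Skorski [13] studies the collision statistic through negative dependence, decoupling and moment inequalities. Gupta and Price [14] obtain Gaussian tails in uniformity testing by damping large cell contributions and using Poissonized counts. Our contribution is the resulting elementary proof of the theorem of [8].

Section 2 recalls the estimator, states the theorem and comments on it. The complete proof is in the Appendix.

## 2. Estimation of $\int f^2$ from a weighted sample

### 2.1. The penalized estimator

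For an integer $D\ge1$, consider the cells $I_k=(k/D,(k+1)/D]$, $k\in\mathbb Z$, and put $p_k=\int_{I_k}f$. The dependence of $I_k$ and $p_k$ on $D$ is not displayed. Let

$$f_D=D\sum_k p_k\mathbb I_{I_k},\qquad \theta_D=\int f_D^2=D\sum_kp_k^2 .$$

Since $f_D$ is the orthogonal projection of $f$ onto the functions that are constant on each cell, $\theta-\theta_D=\|f-f_D\|_2^2$. Following [8], define

$$\hat\theta_D=\frac{\hat\mu_w^2D}{n(n-1)}\sum_{i\ne j}\sum_k\frac{\mathbb I_{I_k}(Y_i)\,\mathbb I_{I_k}(Y_j)}{w(Y_i)\,w(Y_j)},\qquad a_D=\frac{\sqrt{D\log(D+1)}}{n},$$

and, for a constant $\kappa>0$,

$$\hat\theta=\max_{D\in\mathcal D_n}\Big(\hat\theta_D-\kappa a_D\sqrt{1+\hat\theta_D}\Big),\qquad \mathcal D_n=\Big\{D\in\mathbb N:\ 1\le D\le\frac{n^2}{\log^3n}\Big\}. \tag{2}$$

**Assumption 2.1.** *The function $w$ is measurable, and there are constants $w_1,w_2$ with $0<w_1\le w\le w_2<\infty$ on $\mathbb R$.*

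We write $b=w_2/w_1$. The letter $C$ denotes constants that may change between occurrences, and dependence on $w$ always means dependence on $b$.

### 2.2. Bounds for the quadratic risk

Let $\psi=\mathbb I_{[0,1/2)}-\mathbb I_{[1/2,1)}$, and let $\beta_{j,k}(f)=2^{j/2}\int f(y)\psi(2^jy-k)\,dy$ be the Haar coefficients of $f$. An initial level $J\ge0$ is fixed throughout. For $\alpha,R,M>0$, let $\mathcal F(\alpha,R,M)$ be the set of p.d.f.'s $f$ such that

$$\|f\|_\infty\le M\qquad\text{and}\qquad\sum_k\beta_{j,k}^2(f)\le R^22^{-2j\alpha}\quad\text{for all }j\ge J. \tag{3}$$

**Theorem 2.1** (Petsa and Sapatinas [8]). *Consider model (1) under Assumption 2.1, and let $\hat\theta$ be given by (2) with $\kappa\ge\kappa_0:=30b^3$. For all $\alpha,R,M>0$ there are $n_0=n_0(\alpha,R,M,w)$ and $C=C(\alpha,R,M,w,\kappa)$ such that the following bounds hold for $n\ge n_0$:*

- *if $\alpha>1/4$,*
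$$\sup_{f\in\mathcal F(\alpha,R,M)}\mathbb E(\hat\theta-\theta)^2\le\frac Cn;$$
- *if $0<\alpha\le1/4$,*
$$\sup_{f\in\mathcal F(\alpha,R,M)}\mathbb E(\hat\theta-\theta)^2\le C\left(\frac{\sqrt{\log(nR^2)}}{n}\right)^{8\alpha/(1+4\alpha)}.$$

*Remark 2.1.* In [8] the weight function is also assumed continuous, and $\kappa_0$ is left unspecified. It depends on $w$ there as well, through the constants of Lemma A.1 of that paper. The dependence of $C$ on $\kappa$, which [8] does not display, is unavoidable because $\hat\theta\to-\infty$ as $\kappa\to\infty$.

*Remark 2.2.* The theorem is deduced from an oracle inequality, Proposition A.2, which needs no smoothness of the bounded p.d.f. $f$. We have not optimized $\kappa_0$ or $n_0$, and their values are not meant as a guide for practice.

*Remark 2.3.* The information bound in Theorem 2.2 of [8] is a separate statement. It is neither used nor considered here.

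## Appendix. Proofs

### A.1. Notation and auxiliary statements

Throughout, Assumption 2.1 holds and $\|f\|_\infty\le M$, so that $0\le f_D\le M$ and $\theta_D\le\theta\le M$. "Large $n$" means that $n$ exceeds a threshold depending only on $M$ and $b$.

Put $V_i=\mu_w/w(Y_i)$. Since $w_1\le\mu_w\le w_2$, we have $1/b\le V_i\le b$ and $g_w\le bf$. For bounded measurable $h$, let

$$\nu(h)=\frac1n\sum_{i=1}^nV_ih(Y_i)-\int hf .$$

By (1),

$$\mathbb E[V_1h(Y_1)]=\int hf,\qquad \mathbb E[V_1^2h^2(Y_1)]\le b\int h^2f,\qquad \mathbb E\,\nu(h)^2\le\frac{b\|h\|_\infty^2}{n}. \tag{A1}$$

We factor $\hat\theta_D=\rho\,T_D$, where

$$T_D=\frac D{n^2}\sum_{i\ne j}\sum_kV_iV_j\mathbb I_{I_k}(Y_i)\mathbb I_{I_k}(Y_j),\qquad \rho=\frac{n}{(n-1)\bar V^2},\qquad \bar V=\frac1n\sum_{i=1}^nV_i=1+\nu(1).$$

As $\bar V\ge1/b$, we have $|\rho-1|\le b^2/(n-1)+2b^2|\nu(1)|$. Hence

$$0<\rho\le2b^2,\qquad \mathbb E(\rho-1)^2\le C(w)/n. \tag{A2}$$

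The following truncated Chernoff bound will be applied twice.

**Lemma A.1.** *Let $(\xi_k)$ be a finite or countable family of independent centred random variables, with $\sum_k|\xi_k|<\infty$ almost surely and $\sum_k\mathbb E\xi_k^2\le s$. Then, for $u>0$,*

$$\mathbb P\Big(\sum_k\xi_k>s+u\Big)\le e^{-u}+\sum_k\mathbb P(\xi_k>1).$$

*Proof.* For every real $z$, we have $e^z\mathbb I_{\{z\le1\}}\le1+z+z^2$. By independence and Fatou's lemma,

$$\mathbb E\Big[e^{\sum_k\xi_k}\,\mathbb I_{\{\xi_k\le1\text{ for all }k\}}\Big]\le\prod_k(1+\mathbb E\xi_k^2)\le e^s.$$

Markov's inequality and a union bound give the result. ∎

**Proposition A.1.** *For large $n$ and every $D\in\mathcal D_n$, with probability at least $1-n^{-7}$,*

$$T_D\le\theta+2\nu(f)+15\,b\,a_D\sqrt{1+\theta}+n^{-1/2}. \tag{A3}$$

*Proof.* Put $\ell=\log n$ and $h=f_D-f$. For each cell, define

$$\Delta_k=\sum_iV_i\mathbb I_{I_k}(Y_i)-np_k,\qquad Q_k=\sum_iV_i^2\mathbb I_{I_k}(Y_i),\qquad Z_k=\Delta_k^2-Q_k.$$

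The series $\sum_kZ_k$ converges absolutely, because $Z_k=n^2p_k^2$ for every empty cell. Expanding the squares gives $Dn^{-2}\sum_kZ_k=T_D-\theta_D-2\nu(f_D)$, that is,

$$T_D-\theta-2\nu(f)=\big(2\nu(h)-\|h\|_2^2\big)+\frac D{n^2}\sum_kZ_k. \tag{A4}$$

*Step 1: the linear term.* Since $|h|\le M$, the centred variables $\xi_i=(V_ih(Y_i)-\int hf)/(2bM)$ are at most $1$. By (A1), $\sum_i\mathbb E\xi_i^2\le n\|h\|_2^2/(4bM)$. Lemma A.1 with $u=8\ell$ gives

$$\mathbb P\big(2\nu(h)-\|h\|_2^2>32bM\ell/n\big)\le n^{-8}. \tag{A5}$$

*Step 2: Poissonization.* Under a new law $\mathbb P^*$, let the sums defining $\Delta_k$ and $Q_k$ run over $i\le N$, where $N$ is Poisson with mean $n$ and independent of the i.i.d. sequence $Y_1,Y_2,\dots$. The centring $np_k$ is unchanged. Conditioning on $N=n$ restores the original law, and $n!\le e\sqrt n\,(n/e)^n$ gives $\mathbb P^*(N=n)\ge1/(e\sqrt n)$. Thus, for every event $E$ determined by $(Z_k)$,

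$$\mathbb P(E)\le e\sqrt n\;\mathbb P^*(E). \tag{A6}$$

Under $\mathbb P^*$ the sample is a Poisson process with intensity $ng_w$. The pairs $(\Delta_k,Q_k)$ are therefore independent, and the compound Poisson formula (see [15, Chapter 3]) reads

$$\log\mathbb E^*e^{t\Delta_k+rQ_k}=n\,\mathbb E\big[(e^{tV_1+rV_1^2}-1-tV_1)\,\mathbb I_{I_k}(Y_1)\big],\qquad t,r\in\mathbb R. \tag{A7}$$

Fix $k$ and write $c_m=n\mathbb E[V_1^m\mathbb I_{I_k}(Y_1)]$. By (A7), $\Delta_k$ is centred, and every other joint cumulant of $(\Delta_k,Q_k)$, of order $(i,j)$ say, equals $c_{i+2j}$. Consequently,

$$\mathbb E^*\Delta_k^2=\mathbb E^*Q_k=c_2,\qquad \operatorname{Var}^*(\Delta_k^2)=c_4+2c_2^2,\qquad \operatorname{Cov}^*(\Delta_k^2,Q_k)=\operatorname{Var}^*(Q_k)=c_4.$$

It follows that $\mathbb E^*Z_k=0$ and, by (A1), $\mathbb E^*Z_k^2=2c_2^2\le2b^2n^2p_k^2$.

Now define $D'$ and $x>0$ by

$$D'=\max(D,\sqrt n),\qquad x^2=\frac{bn}{D}\sqrt{\frac{(1+\theta)D'}{\ell}}.$$

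Since $\sum_kp_k^2\le\theta/D$, we have $\sum_k\mathbb E^*(Z_k/x^2)^2\le2\ell$. Apply Lemma A.1 to $Z_k/x^2$ with $u=8\ell$. As $Z_k\le\Delta_k^2$, this yields

$$\mathbb P^*\Big(\sum_kZ_k>10\ell x^2\Big)\le n^{-8}+\sum_k\mathbb P^*(|\Delta_k|>x). \tag{A8}$$

*Step 3: no cell deviates by more than $x$.* Let $t=b^{-1}\log(1+\sqrt{D/n})$ and $q_k=\int_{I_k}g_w$, so that $Dq_k\le bM$ and $\sum_kq_k=1$. Comparing power series, for $|z|\le bt$ we have

$$e^z-1-z\le(e^{|z|}-1)^2\le D/n.$$

Hence (A7) gives $\mathbb E^*\cosh(t\Delta_k)-1\le e^{Dq_k}-1\le e^{bM}Dq_k$. By Markov's inequality,

$$\sum_k\mathbb P^*(|\Delta_k|>x)\le\frac{e^{bM}D}{\cosh(tx)-1}. \tag{A9}$$

To bound $tx$ from below, note that

$$(btx)^2\ge\frac nD\,\sqrt{\frac{D'}{\ell}}\;\log^2\!\big(1+\sqrt{D/n}\big).$$

If $D\le n^{3/2}$, we use $\log^2(1+z)\ge z^2/(1+z)^2\ge z^2/(2+2z^2)$ for $z\ge0$, and obtain

$$(btx)^2\ge\frac{\sqrt{D'}}{2(1+D/n)\sqrt\ell}\ge\frac{1}{2(n^{-1/4}+\sqrt D/n)\sqrt\ell}\ge\frac{n^{1/4}}{4\sqrt\ell}.$$

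If $n^{3/2}<D\le n^2/\ell^3$, the logarithm is at least $\ell/4$, and so

$$(btx)^2\ge\frac{n}{\sqrt{D\ell}}\cdot\frac{\ell^2}{16}\ge\frac{\ell^3}{16}.$$

In both cases $tx\ge\ell^{3/2}/(4b)$ for large $n$. Since $D\le n^2$, the right-hand side of (A9) is then at most $n^{-8}$ for large $n$, uniformly in $D\in\mathcal D_n$.

*Step 4: conclusion.* By (A4)–(A6), (A8) and Step 3, outside an event of probability at most $(1+2e\sqrt n)\,n^{-8}$,

$$T_D-\theta-2\nu(f)\le\frac{32bM\ell}{n}+10\,b\sqrt{1+\theta}\;\frac{\sqrt{D'\ell}}{n}.$$

If $D\ge\sqrt n$, then $\ell\le2\log D$, so $\sqrt{D'\ell}/n\le\sqrt2\,a_D$. Otherwise $\sqrt{D'\ell}/n=n^{-3/4}\sqrt\ell$. As $10\sqrt2<15$ and $\theta\le M$, the proposition follows for large $n$. ∎

**Proposition A.2.** *If $\kappa\ge30b^3$, then for large $n$ and every $D\in\mathcal D_n$,*

$$\mathbb E(\hat\theta-\theta)^2\le C(M,w,\kappa)\Big(\frac1n+\|f-f_D\|_2^4+a_D^2\Big).$$

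*Proof.* We bound the positive and negative parts of $\hat\theta-\theta$ separately.

*The positive part.* Let $A$ be the event on which (A3) holds for all $D\in\mathcal D_n$, so that $\mathbb P(A^c)\le n^{-5}$. Work on $A$ and take any $D\in\mathcal D_n$. If $\hat\theta_D\le\theta$, the corresponding term of the maximum in (2) is at most $\theta$. If $\hat\theta_D>\theta$, we use $\kappa\ge15b\rho$, which follows from (A2), to get

$$\hat\theta_D-\kappa a_D\sqrt{1+\hat\theta_D}\le\rho\big(T_D-15\,b\,a_D\sqrt{1+\theta}\big)\le\rho\big(\theta+2\nu(f)+n^{-1/2}\big).$$

Therefore, on $A$,

$$(\hat\theta-\theta)_+\le M|\rho-1|+2b^2\big(2|\nu(f)|+n^{-1/2}\big).$$

On $A^c$ we use $T_D\le b^2D$, which gives $(\hat\theta-\theta)_+\le2b^4n^2$. Together with (A1) and (A2), these bounds yield

$$\mathbb E(\hat\theta-\theta)_+^2\le C(M,w)/n. \tag{A10}$$

*The negative part.* Fix $D\in\mathcal D_n$. For large $n$ we have $a_D\le1$, and $\sqrt{1+\hat\theta_D}\le1+M+|\hat\theta_D-\theta|$. Keeping only this $D$ in (2) gives

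$$(\theta-\hat\theta)_+\le(1+\kappa)|\hat\theta_D-\theta|+\kappa(1+M)a_D. \tag{A11}$$

The variable $nT_D/(n-1)$ is a $U$-statistic with mean $\theta_D$ and kernel $K=DV_1V_2\sum_k\mathbb I_{I_k}(Y_1)\mathbb I_{I_k}(Y_2)$. By (A1), $\mathbb E(K\mid Y_1)=V_1f_D(Y_1)$ and $\mathbb EK^2\le b^2D\theta_D$. Hoeffding's formula [16] bounds its variance by

$$\frac4n\,\mathbb E\big[\mathbb E(K\mid Y_1)^2\big]+\frac{2\,\mathbb EK^2}{n(n-1)}\le\frac{4bM^2}{n}+\frac{2b^2MD}{n(n-1)}.$$

Since $D/n^2\le2a_D^2$, it follows that $\mathbb E(T_D-\theta_D)^2\le C(M,w)(n^{-1}+a_D^2)$. Finally,

$$\hat\theta_D-\theta=\rho\,(T_D-\theta_D)+(\rho-1)\theta_D-\|f-f_D\|_2^2 .$$

Insert this identity into (A11), take second moments using (A2), and add (A10). ∎

### A.2. Proof of Theorem 2.1

Let $f\in\mathcal F(\alpha,R,M)$. Put $m=(n^2/\log n)^{1/(1+4\alpha)}$, and choose $D=2^j$ with $m\le D<2m$. Since $\alpha>0$, we have $j\ge J$ and $D\in\mathcal D_n$ once $n$ exceeds a threshold that does not depend on $f$. Parseval's identity for the Haar basis and (3) give

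$$\|f-f_D\|_2^2=\sum_{j'\ge j}\sum_k\beta_{j',k}^2(f)\le\frac{R^2\,m^{-2\alpha}}{1-2^{-2\alpha}}.$$

Also, $a_D^2\le6m\log n/n^2=6m^{-4\alpha}$. Proposition A.2 therefore yields

$$\sup_{f\in\mathcal F(\alpha,R,M)}\mathbb E(\hat\theta-\theta)^2\le C(\alpha,R,M,w,\kappa)\left[\frac1n+\left(\frac{\sqrt{\log n}}{n}\right)^{8\alpha/(1+4\alpha)}\right].$$

If $\alpha>1/4$, the exponent $8\alpha/(1+4\alpha)$ exceeds $1$, so the second term is $O(1/n)$. If $\alpha\le1/4$, the second term is at least $1/n$, and $\log n\le2\log(nR^2)$ as soon as $n\ge R^{-4}$. This proves both bounds. ∎
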